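\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tilY}{\widetilde{Y}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality of the Average Treatment Effect
Estimator in Cluster Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fang} give the exact variance and a central limit theorem for the
Horvitz--Thompson estimator in cluster randomized trials that sample both
clusters and units. We derive the two results from one second-moment identity.
Combined with H\'ajek's coupling, the identity reduces the limit theorem to
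Lyapunov's theorem for independent variables. No finite-population or
martingale limit theorem is used, and the rate conditions are weaker than the
original ones. The original proof uses a condition on between-cluster variation
that the statement does not spell out. We prove the theorem with this
condition, and without it when the cluster sampling rate stays away from zero.
In the remaining case the statement is false: we give a counterexample and a
necessary and sufficient condition for normality.
\end{abstract}

\section{Introduction}

Many field experiments select some villages or schools from a list, randomize
treatment among those selected, and survey a few individuals in each. If
potential outcomes are held fixed, these three random steps account for all the
uncertainty in the estimated average treatment effect (ATE). For this design,
\citet{fang} compute the variance of the Horvitz--Thompson (HT) estimator
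(their Proposition~1) and state that the standardized estimator is
asymptotically normal (their Theorem~1).

Their proof of normality takes the sampling stages in turn. The first stage
relies on the finite-population limit theorems of \citet{li} and \citet{su}.
The second is added through the theorem of \citet{ohlsson}, which rests on
martingale theory. Its hypothesis is checked by expanding a fourth moment in
inclusion probabilities of up to four units.

We treat both stages at once. Give every cluster an independent uniform number,
and assign the clusters with the smallest numbers to treatment and those with
the largest to control. If the two random cutoffs are replaced by fixed ones,
the estimation error becomes a sum of independent terms. The mean squared cost
of this replacement is at most $4\sqrt Q$, where $Q$ is the sum of the fourth
moments of those terms. Thus Lyapunov's condition makes the sum normal and also
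makes the replacement harmless. Jensen's inequality bounds $Q$ for all
within-cluster sample sizes.

The coupling is not new. Comparing simple random sampling with independent
sampling is due to \citet{hajek60}, and the construction from ranks of uniform
variables to \citet{hajek61}. The closest earlier work is \citet{chauvet}, who
extends the comparison to multistage surveys by drawing a Bernoulli sample of
clusters and then adding or deleting clusters. His theorem concerns a single
sample and requires bounded moments of the estimated cluster totals. Here there
are two dependent samples, whose errors may nearly cancel, and the moments may
diverge. H\'ajek's technique is applied to completely randomized experiments by
\citet{lu} and to survey experiments by \citet{tian}. Our simplification lies
in the estimates. One identity gives both the exact variance and the coupling
error, and one quantity controls both that error and the normal approximation.
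The proof needs no conditioning, no truncation, and no comparison of the
variances of the two arms or the two stages.

A second line of work studies sampling from independent random variables
\citep{vonbahr} and permutation sums with independent random entries
\citep{chen}. A normal limit for our design can also be extracted from the
latter paper, but the difficulty then sits in its proof by Stein's method. The
only limit theorems we import concern sums of independent variables, and they
are stated in Appendix~\ref{app:aux}.

Section~\ref{sec:setup} describes the design. Section~\ref{sec:est} gives the
identity and the exact variance, and Section~\ref{sec:asym} the limit theorem.
Section~\ref{sec:cond} examines the non-degeneracy condition, and
Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app:proof}.

\section{Set up}\label{sec:setup}

There are $C$ clusters. Cluster $c$ has $N_c$ units, with fixed potential
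outcomes $Y_{ci}(d)$ under treatment ($d=1$) and control ($d=0$). Write
\[
N=\sum_c N_c,\qquad \bar N=N/C,\qquad \omega=\max_c N_c/\bar N\ge 1 .
\]
A simple random sample of $S$ clusters is split uniformly at random into
$S_1\ge1$ treated and $S_0\ge1$ control clusters. Let $p=S/C$ and $q=S_1/S$,
and let $I_c(d)$ indicate that cluster $c$ is sampled and placed in arm $d$.

In cluster $c$ a simple random sample of $n_c$ units is drawn, with inclusion
indicators $R_{i\mid c}$. All sampling is without replacement. The unit samples
are independent of one another and of the $I_c(d)$. We regard them as drawn in
all $C$ clusters, although only $S$ of them are used.

\section{The Estimator and its Exact Variance}\label{sec:est}

\subsection{The estimator}

The scaled total of cluster $c$ and its unbiased estimate are
\[
\tilY_c(d)=\frac1{\bar N}\sum_{i=1}^{N_c}Y_{ci}(d),\qquad
X_c(d)=\frac{N_c}{\bar N}\cdot\frac1{n_c}\sum_{i=1}^{N_c}R_{i\mid c}Y_{ci}(d).
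\]
The population mean is $\bar Y(d)=C^{-1}\sum_c\tilY_c(d)$ and the ATE is
$\tau=\bar Y(1)-\bar Y(0)$. Since $Cpq=S_1$ and $Cp(1-q)=S_0$, the HT estimator
is
\[
\widehat\tau=\frac1{S_1}\sum_c I_c(1)X_c(1)-\frac1{S_0}\sum_c I_c(0)X_c(0).
\]
Let $\bar\tau$ denote the same estimator with $\tilY_c(d)$ in place of
$X_c(d)$. This is the special case $n_c=N_c$, so it needs no separate analysis.

Put $Z_c(d)=(X_c(d)-\bar Y(d))/S_d$ and $\mu_c(d)=\E Z_c(d)$. The pairs
$(Z_c(1),Z_c(0))$ are independent across clusters. Because $\sum_cI_c(d)=S_d$,
\begin{equation}\label{eq:center}
\widehat\tau-\tau=\sum_c\bigl[I_c(1)Z_c(1)-I_c(0)Z_c(0)\bigr],
\qquad\text{with}\quad \sum_c\mu_c(d)=0 .
\end{equation}

\subsection{The exact variance}

Let $(a_c,b_c)_{c\le C}$ be bounded random weights that are exchangeable in $c$
and independent of the unit samples. For $d,e\in\{0,1\}$,
\begin{equation}\label{eq:id}
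\E\Bigl[\sum_c a_cZ_c(d)\sum_{c'}b_{c'}Z_{c'}(e)\Bigr]
=\E[a_1b_1]\sum_c\E[Z_c(d)Z_c(e)]-\E[a_1b_2]\sum_c\mu_c(d)\mu_c(e).
\end{equation}
Indeed, the terms with $c'=c$ give the first sum. A term with $c'\ne c$ has
expectation $\E[a_1b_2]\mu_c(d)\mu_{c'}(e)$, and
$\sum_{c'\ne c}\mu_{c'}(e)=-\mu_c(e)$.

Taking the assignment indicators as weights gives the variance. Let
$\sigma^2(d)$ and $\sigma^2(\tau)$ be the variances across clusters, with
divisor $C-1$, of $\tilY_c(d)$ and of $\tilY_c(1)-\tilY_c(0)$. Let $s_c^2(d)$
be the variance of $Y_{ci}(d)/\bar N$ within cluster $c$, with divisor $N_c-1$,
and set it to zero if $N_c=1$.

\begin{proposition}\label{prop:var}
Both $\bar\tau$ and $\widehat\tau$ have mean $\tau$, and
\begin{align}
\Var(\bar\tau)&=\frac{\sigma^2(1)}{S_1}+\frac{\sigma^2(0)}{S_0}
-\frac{\sigma^2(\tau)}{C},\label{eq:varbar}\\
V:=\Var(\widehat\tau)&=\Var(\bar\tau)+\frac1C\sum_c\frac{N_c(N_c-n_c)}{n_c}
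\left(\frac{s_c^2(1)}{S_1}+\frac{s_c^2(0)}{S_0}\right).\label{eq:varhat}
\end{align}
\end{proposition}

This is Proposition~1 of \citet{fang}. They write the coefficient
$N_c(N_c-n_c)/n_c$ as $(1-\pi_c)(1-\tilde\pi_c)/[\pi_c(\pi_c-\tilde\pi_c)]$,
with $\pi_c=n_c/N_c$ and $\tilde\pi_c=(n_c-1)/(N_c-1)$.

\section{Asymptotic Analysis}\label{sec:asym}

Limits are taken along a sequence of populations and designs with $C\to\infty$.
We keep the five assumptions of \citet{fang} and their numbering.

\begin{assumption}\label{a:mom}
For some constant $M$, $N^{-1}\sum_{c,i}Y_{ci}(d)^4\le M$ for $d=0,1$.
\end{assumption}
\begin{assumption}\label{a:p}
For some $\beta\in[0,1/2)$, $1/p=O(C^\beta)$.
\end{assumption}
\begin{assumption}\label{a:q}
The treated share $q$ stays away from $0$ and $1$.
\end{assumption}
\begin{assumption}\label{a:n}
Every $n_c$ is at least $1$.
\end{assumption}
\begin{assumption}\label{a:size}
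$\omega^3=o(C^{1-2\beta})$.
\end{assumption}

Two non-degeneracy conditions also appear in their analysis:
\begin{align}
&\liminf\, C\,\Var(\bar\tau)>0,\tag{V1}\label{V1}\\
&\liminf\, \bigl(\sigma^2(1)+\sigma^2(0)\bigr)>0.\tag{V2}\label{V2}
\end{align}
We read their ``$q\in(0,1)$'' and ``$\nrightarrow0$'' as bounds that hold
uniformly for large $C$, which is how they are used there. Their Theorem~1
claims normality under Assumptions \ref{a:mom}--\ref{a:size}, \eqref{V1}, and
the conditions of their Lemma~1. The statement of that lemma lists \eqref{V1}
but not \eqref{V2}. Its proof, however, works under the condition that
$\sigma^2(1)$ or $\sigma^2(0)$ does not vanish, which implies \eqref{V2}. The
theorem can therefore be read with or without \eqref{V2}. This section proves
it on the first reading, and Section~\ref{sec:cond} settles the second.

The main step is an inequality that holds in every finite population. Define
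\[
Q=\sum_{d=0,1}\frac{S_d}{C}\sum_c\E Z_c(d)^4 .
\]

\begin{lemma}\label{lem:couple}
The design can be realized together with independent random variables
$\xi_1,\dots,\xi_C$, with sum $T$, such that
\[
\E T=0,\qquad \sum_c\E\xi_c^4=Q,\qquad
\E(\widehat\tau-\tau-T)^2\le4\sqrt Q .
\]
\end{lemma}

Normality follows as soon as $Q=o(V^2)$, and Jensen's inequality gives
$Q=O(\omega^3/S^3)$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a:mom}, \ref{a:q} and \ref{a:n} hold. If
\begin{equation}\label{eq:rate}
\omega^3=o(S^3V^2),
\end{equation}
then $(\widehat\tau-\tau)/\sqrt V\to^d\mathcal N(0,1)$. In particular, this
limit holds under Assumptions \ref{a:mom}--\ref{a:size}, \eqref{V1} and
\eqref{V2}. Condition \eqref{V2} may be omitted if $\liminf p>0$, as is the
case when $\beta=0$.
\end{theorem}

Taking $n_c=N_c$ gives the corresponding result for $\bar\tau$. No lower bound
on the fractions $n_c/N_c$ is required. Moreover, the second assertion uses
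Assumptions \ref{a:p} and \ref{a:size} only through $\omega^3=o(S)$. For
clusters of comparable size, it is therefore enough that $S\to\infty$, however
slowly.

\section{The Role of the Variance Condition}\label{sec:cond}

The variance of an average over $S$ clusters is ordinarily of order $1/S$, and
\citet{vallee} impose non-degeneracy on that scale. When $p\to0$,
condition \eqref{V1} is much weaker. It allows all the variation to come from a
group of clusters so small that, on average, only one of them is treated.

\begin{proposition}\label{prop:counter}
For every $\beta\in(0,1/2)$ there is a sequence satisfying Assumptions
\ref{a:mom}--\ref{a:size} for which $\widehat\tau=\bar\tau$ and
$C\,\Var(\bar\tau)\to1$, but $(\widehat\tau-\tau)/\sqrt V$ does not converge in
distribution to $\mathcal N(0,1)$.
\end{proposition}

Hence Lemma~1 and Theorem~1 of \citet{fang}, read without \eqref{V2}, are false
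for every $\beta\in(0,1/2)$. The example has $\omega^3\asymp S^3V^2$, so it
also shows that $o$ cannot be replaced by $O$ in \eqref{eq:rate}. The coupling
identifies exactly when the conclusion survives, in parallel with the criterion
of \citet{hajek60} for a single simple random sample.

\begin{proposition}\label{prop:iff}
Under Assumptions \ref{a:mom}--\ref{a:size} and \eqref{V1},
$(\widehat\tau-\tau)/\sqrt V\to^d\mathcal N(0,1)$ if and only if, for every
$\varepsilon>0$,
\begin{equation}\label{eq:lind}
\frac1V\sum_{d=0,1}\frac{S_d}{C}\sum_c
\E\Bigl[Z_c(d)^2\,\one\{|Z_c(d)|>\varepsilon\sqrt V\}\Bigr]\to0 .
\end{equation}
\end{proposition}

Neither proposition is needed for the proof of Theorem~\ref{thm:clt}.

\section{Conclusion}\label{sec:concl}

The exact variance and the normal limit of the HT estimator both follow from
identity \eqref{eq:id}. The first applies it to the assignment indicators, and
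the second to their differences from indicators that are independent across
clusters. The sampling of units costs only one use of Jensen's inequality. When
a vanishing share of clusters is sampled, \eqref{V1} alone does not justify a
normal approximation, and \eqref{eq:lind} is the exact additional requirement.
We have standardized by the true variance throughout. The estimation of
variance bounds, also studied by \citet{fang}, is a separate question that we
do not address.

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Chauvet(2015)]{chauvet}
Chauvet, G. (2015). Coupling methods for multistage sampling.
\emph{Annals of Statistics} 43, 2484--2506.

\bibitem[Chauvet and Vall\'ee(2020)]{vallee}
Chauvet, G. and A.-A. Vall\'ee (2020). Inference for two-stage sampling
designs. \emph{Journal of the Royal Statistical Society, Series B} 82,
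797--815.

\bibitem[Chen and Fang(2015)]{chen}
Chen, L. H. Y. and X. Fang (2015). On the error bound in a combinatorial
central limit theorem. \emph{Bernoulli} 21, 335--359.

\bibitem[Chung(2001)]{chung}
Chung, K. L. (2001). \emph{A Course in Probability Theory}, 3rd ed.
Academic Press.

\bibitem[Fang and Ridder(2025)]{fang}
Fang, Y. and G. Ridder (2025). The exact variance of the average treatment
effect estimator in cluster randomized controlled trials. arXiv:2511.05801.

\bibitem[H\'ajek(1960)]{hajek60}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a
finite population. \emph{Publications of the Mathematical Institute of the
Hungarian Academy of Sciences} 5, 361--374.

\bibitem[H\'ajek(1961)]{hajek61}
H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem.
\emph{Annals of Mathematical Statistics} 32, 506--523.

\bibitem[Li and Ding(2017)]{li}
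Li, X. and P. Ding (2017). General forms of finite population central limit
theorems with applications to causal inference. \emph{Journal of the American
Statistical Association} 112, 1759--1769.

\bibitem[Lu et~al.(2023)]{lu}
Lu, X., F. Yang and Y. Wang (2023). Debiased regression adjustment in
completely randomized experiments with moderately high-dimensional covariates.
arXiv:2309.02073.

\bibitem[Ohlsson(1989)]{ohlsson}
Ohlsson, E. (1989). Asymptotic normality for two-stage sampling from a finite
population. \emph{Probability Theory and Related Fields} 81, 341--352.

\bibitem[Su and Ding(2021)]{su}
Su, F. and P. Ding (2021). Model-assisted analyses of cluster-randomized
experiments. \emph{Journal of the Royal Statistical Society, Series B} 83,
994--1015.

\bibitem[Tian et~al.(2026)]{tian}
Tian, P., J. Ren and Y. Ma (2026). Balancing covariates in survey experiments.
arXiv:2602.07390.

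\bibitem[von Bahr(1972)]{vonbahr}
von Bahr, B. (1972). On sampling from a finite set of independent random
variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte
Gebiete} 24, 279--286.

\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs}\label{app:proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $W_d=\sum_cI_c(d)Z_c(d)$. By \eqref{eq:center},
$\widehat\tau-\tau=W_1-W_0$ and $\E W_d=(S_d/C)\sum_c\mu_c(d)=0$. Since
$\sum_c\mu_c(d)^2=(C-1)\sigma^2(d)/S_d^2$, identity \eqref{eq:id} gives
\begin{align}
\E W_d^2&=\frac{S_d}{C}\sum_c\E Z_c(d)^2
-\frac{S_d(S_d-1)}{C(C-1)}\sum_c\mu_c(d)^2\notag\\
&=\Bigl(\frac1{S_d}-\frac1C\Bigr)\sigma^2(d)
+\frac1{CS_d}\sum_c\Var X_c(d).\label{eq:arm}
\end{align}
Since $I_c(1)I_c(0)=0$, it also gives
\[
-2\,\E W_1W_0=\frac{2S_1S_0}{C(C-1)}\sum_c\mu_c(1)\mu_c(0)
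=\frac{\sigma^2(1)+\sigma^2(0)-\sigma^2(\tau)}{C}.
\]
For nonrandom summands, \eqref{eq:arm} is the formula for the variance of the
mean of a simple random sample. Used inside cluster $c$, that formula reads
$\Var X_c(d)=N_c^2(1/n_c-1/N_c)s_c^2(d)$. Adding $\E W_1^2$, $\E W_0^2$ and
$-2\,\E W_1W_0$ proves both variance formulas.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Let $U_1,\dots,U_C$ be independent uniform variables on $(0,1)$, independent of
the unit samples. Assign the $S_1$ clusters with the smallest $U_c$ to
treatment and the $S_0$ with the largest to control. The ranking is uniformly
random, so this realizes the design. Set
\[
J_c(1)=\one\{U_c\le S_1/C\},\qquad J_c(0)=\one\{U_c>1-S_0/C\},
\]
\[
\xi_c=J_c(1)Z_c(1)-J_c(0)Z_c(0).
\]
The $\xi_c$ are independent, and $\E T=0$ because $\sum_c\mu_c(d)=0$. As
$S\le C$, we have $J_c(1)J_c(0)=0$, so $\sum_c\E\xi_c^4=Q$.

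Fix $d$ and consider the exchangeable weights $a_c=I_c(d)-J_c(d)$. The sets
$\{c:I_c(d)=1\}$ and $\{c:J_c(d)=1\}$ are cut from the same end of the ranking,
so one contains the other. Hence
\[
a_1a_2\ge0\qquad\text{and}\qquad
\sum_ca_c^2=\Bigl|S_d-\sum_cJ_c(d)\Bigr| .
\]
The count $\sum_cJ_c(d)$ is binomial with mean $S_d$ and variance at most
$S_d$. Therefore $\E a_1^2\le\sqrt{S_d}/C$. By \eqref{eq:id} and then the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
\E\Bigl(\sum_ca_cZ_c(d)\Bigr)^2
\le\frac{\sqrt{S_d}}{C}\sum_c\E Z_c(d)^2
\le\Bigl(\frac{S_d}{C}\sum_c\E Z_c(d)^4\Bigr)^{1/2}\le\sqrt Q .
\end{equation}
By \eqref{eq:center}, $\widehat\tau-\tau-T$ is the difference of the sums
$\sum_ca_cZ_c(d)$ for $d=1$ and $d=0$. Its second moment is thus at most
$4\sqrt Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Jensen's inequality for the average over the $n_c$ sampled units,
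\[
\E X_c(d)^4\le\Bigl(\frac{N_c}{\bar N}\Bigr)^4\frac1{N_c}\sum_iY_{ci}(d)^4
\le\frac{\omega^3}{\bar N}\sum_iY_{ci}(d)^4 .
\]
So $C^{-1}\sum_c\E X_c(d)^4\le M\omega^3$. Also $\bar Y(d)^4\le M\le M\omega^3$.
Using $(x-y)^4\le8(x^4+y^4)$, Assumption~\ref{a:q} and \eqref{eq:rate},
\[
Q\le16M\omega^3\bigl(S_1^{-3}+S_0^{-3}\bigr)=o(V^2).
\]
By Lemma~\ref{lem:couple}, $(\widehat\tau-\tau-T)/\sqrt V\to0$ in $L^2$, and so
$\Var(T)/V\to1$. Moreover $\sum_c\E(\xi_c-\E\xi_c)^4\le16Q=o(V^2)$. Lyapunov's
theorem (Lemma~\ref{lem:clt}(a)) gives $T/\sqrt V\to^d\mathcal N(0,1)$, and
$(\widehat\tau-\tau)/\sqrt V$ has the same limit.

It remains to check \eqref{eq:rate} in the stated cases. Assumptions \ref{a:p}
and \ref{a:size} give $\omega^3=o(Cp^2)=o(S)$, and $V\ge\Var(\bar\tau)$ by
\eqref{eq:varhat}. So it suffices that $S\,\Var(\bar\tau)$ stays away from
zero. Cauchy--Schwarz gives
$\sigma^2(\tau)\le(\sigma(1)+\sigma(0))^2\le\sigma^2(1)/q+\sigma^2(0)/(1-q)$.
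With \eqref{eq:varbar}, we obtain
\[
S\,\Var(\bar\tau)\ge(1-p)\bigl(\sigma^2(1)+\sigma^2(0)\bigr),
\qquad\text{while}\qquad
S\,\Var(\bar\tau)=p\cdot C\,\Var(\bar\tau).
\]
One of $p$ and $1-p$ is at least $1/2$, so \eqref{V1} and \eqref{V2} suffice.
If $\liminf p>0$, the equality shows that \eqref{V1} suffices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
For integers $k\ge2$ tending to infinity, let
\[
h=\lceil k^{1/(3\beta)-1}\rceil,\qquad C=(kh)^3,\qquad S_1=S_0=C/k .
\]
Mark $k$ clusters and give each of them $h$ units with $Y_{ci}(1)=\sqrt{kh}$.
Every other cluster has one unit. All remaining potential outcomes are zero,
and $n_c=N_c$. Then $N=C+k(h-1)$, so $1\le\bar N\to1$.

We have $\sum_{c,i}Y_{ci}(1)^4=C\le N$, $1/p=k/2\le C^\beta$ and $q=1/2$, so
Assumptions \ref{a:mom}--\ref{a:n} hold. If $\beta\ge1/3$, then $\omega=h=1$.
If $\beta<1/3$, then $C\le8k^{1/\beta}$, so
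$\omega^3\le h^3=C/k^3=O(C^{1-3\beta})$. Assumption~\ref{a:size} holds in both
cases.

Let $H$ be the number of marked clusters that are treated. It is
hypergeometric, with
\[
\E H=1,\qquad \Var H=\Bigl(1-\frac1k\Bigr)\frac{C-k}{C-1}\to1,
\qquad\text{and}\qquad
\widehat\tau=\bar\tau=\frac{h\sqrt{kh}}{\bar NS_1}\,H=\frac{H}{\bar N\sqrt C}.
\]
Thus $C\,\Var(\bar\tau)\to1$. But
$(\widehat\tau-\tau)/\sqrt V=(H-1)/\sqrt{\Var H}$ exceeds $-2$ with probability
one for all large $k$, which rules out a standard normal limit. Finally,
$S^3V^2\sim8C/k^3=8h^3\sim8\omega^3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iff}]
Passing to subsequences, we may assume that $p$ converges. If the limit is
positive, the proof of Theorem~\ref{thm:clt} gives normality and $Q=o(V^2)$.
The left side of \eqref{eq:lind} is at most $Q/(\varepsilon^2V^2)$, so both
statements hold.

Suppose $p\to0$. Take the $\xi_c$ constructed for Lemma~\ref{lem:couple} and
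let
\[
B=\sum_c\E\xi_c^2=\sum_{d=0,1}\frac{S_d}{C}\sum_c\E Z_c(d)^2 .
\]
Since $\Pr(\xi_c\ne0)\le p$, Cauchy--Schwarz gives
$\sum_c(\E\xi_c)^2\le pB$. Hence $\Var(T)\sim B$. Both $S_d$ tend to infinity,
so the first inequality in \eqref{eq:err} gives
\[
\E(\widehat\tau-\tau-T)^2\le\frac{2B}{\sqrt{\min(S_1,S_0)}}=o(B).
\]
It follows that $V\sim B\sim\Var(T)$, and that $(\widehat\tau-\tau)/\sqrt V$ is
asymptotically standard normal if and only if $T/\sqrt V$ is.

Next, $\max_c|\E\xi_c|\le\sqrt{pB}=o(\sqrt V)$. For each $\varepsilon>0$ and
large $C$, therefore,
$\max_c\Pr(|\xi_c-\E\xi_c|>\varepsilon\sqrt V)\le p\to0$. By
Lemma~\ref{lem:clt}(b), normality is equivalent to Lindeberg's condition for
the variables $\xi_c-\E\xi_c$. If $|x-y|\le t$, then
$x^2\one\{|x|>2t\}\le4y^2\one\{|y|>t\}$. Applying this to $\xi_c$ and
$\xi_c-\E\xi_c$ in both orders, with $t=\varepsilon\sqrt V$, shows that the
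centering may be dropped. The resulting condition is \eqref{eq:lind}.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}\label{lem:clt}
For each $C$, let $\eta_1,\dots,\eta_C$ be independent with mean zero, and let
$s^2=\sum_c\E\eta_c^2\in(0,\infty)$.
\begin{enumerate}
\item[(a)] \textup{(Lyapunov; \citealp[Theorem 27.3]{billingsley}.)}
If $\sum_c\E\eta_c^4=o(s^4)$, then $s^{-1}\sum_c\eta_c\to^d\mathcal N(0,1)$.
\item[(b)] \textup{(Lindeberg--Feller; \citealp[Theorem 7.2.1]{chung}.)}
Suppose $\max_c\Pr(|\eta_c|>\varepsilon s)\to0$ for every $\varepsilon>0$. Then
$s^{-1}\sum_c\eta_c\to^d\mathcal N(0,1)$ if and only if
$s^{-2}\sum_c\E[\eta_c^2\one\{|\eta_c|>\varepsilon s\}]\to0$ for every
$\varepsilon>0$.
\end{enumerate}
\end{lemma}

\end{document}
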